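# Sharp Dimension Thresholds for Testing Normality in Repeated-Measures ANOVA with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical inference for repeated measurements assumes normal errors with an unknown covariance matrix. We determine how many measurements per subject can be allowed before this assumption becomes untestable. There are $N$ subjects in $J$ groups, each measured $p$ times, and $J$ may be proportional to $N$. The alternatives are unknown linear mixtures of independent errors with nonzero excess kurtosis. We find two sharp thresholds. A test that is consistent uniformly in the covariance exists if and only if $p=o(N^{3/2})$. A consistent affine invariant test exists if and only if $(N-J-p)/\sqrt N\to\infty$. At the second threshold we identify the likelihood ratio and show that a kurtosis test of Mardia's type attains the invariant power envelope. The main step is a total variation limit theorem for the kernel of a random matrix. Under a density and a moment condition, the kernel of an $(N-d)\times N$ matrix with i.i.d. entries is within $Cd/\sqrt N$ of a uniformly distributed subspace.

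**Keywords:** affine invariance; kurtosis; minimax testing; multivariate normality; random matrices; repeated measures.

## 1 Introduction

Exact inference in the analysis of variance (ANOVA) rests on normal errors, and this assumption can only be examined through residuals. When many parameters are fitted, the residuals may retain little information about the error law. Jia, Song and Wei (2021) construct smooth tests for one-way layouts with independent errors and a diverging number of groups. They propose, as an open direction, to treat repeated measurements by estimating their correlation. An unrestricted covariance for $p$ measurements has $p(p+1)/2$ parameters, so the first question is how large $p$ can be before no such test can work.

The classical tests of multivariate normality standardize by the sample covariance and are affine invariant. They include the skewness and kurtosis tests of Mardia (1970) and the smooth tests of Koziol (1987). Henze (2002) gives a survey and the case for invariance. Their classical theory keeps $p$ fixed. Procedures for large $p$, such as those of Himeno and Yamada (2014) and Chen and Xia (2023), give up affine invariance and are analyzed under conditions on the covariance. To our knowledge, the largest testable dimension under an unrestricted covariance was not known, either for invariant tests or for general ones.

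In this article we find both limits. Write $d=N-J-p$. Every invariant test is asymptotically powerless when $d=o(\sqrt N)$. When $d$ is of order $\sqrt N$, a single kurtosis statistic carries all the invariant information. Above that order, nonzero excess kurtosis is consistently detectable. Without invariance it remains detectable far beyond the sample size, exactly as long as $p=o(N^{3/2})$.

The result for invariant tests is also a theorem on random matrices. Nguyen and Vu (2018) showed that the normal vector of the hyperplane spanned by $N-1$ vectors with i.i.d. entries shares many statistics with a uniform unit vector. For entries with a density, we show that the entire vector is uniform up to $O(N^{-1/2})$ in total variation, and we find the exact codimension at which uniformity fails. Bubeck and Ganguly (2018) proved an entropic central limit theorem for a given projection of one vector with i.i.d. coordinates. Here about $N$ such vectors determine the projection, and adding up their individual errors does not give the threshold. We instead bound the gradient of the likelihood ratio on the Grassmannian. By exchangeability, this gradient can be computed from only about $d$ of the vectors.

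Several tools are borrowed. Representing a score by conditional expectations over subsets of variables goes back to work on the entropic central limit theorem (Artstein et al., 2004). Matching moments with a law that has a Gaussian component is standard in random matrix theory (Erdős et al., 2010). We split off a smooth part of a density as in Bally and Caramellino (2016), and use dimension-free Gaussian derivative bounds as in Bonis (2020).

Section 2 sets up the problem. Section 3 treats invariant tests, Section 4 treats general tests, and Section 5 concludes. Proofs are in the Appendix.

## 2 The testing framework

Subject $i$ of group $j$ gives a vector of $p$ measurements,
$$
Y_{ij}=\mu_j+\Gamma^\top e_{ij},\qquad i=1,\dots,N_j,\quad j=1,\dots,J. \tag{2.1}
$$
The means $\mu_j\in\mathbb R^p$ and the invertible $p\times p$ matrix $\Gamma$ are unknown. All coordinates of all the $e_{ij}$ are i.i.d. with law $F$, as in the model of Bai and Saranadasa (1996). We test $H_0:F=\Phi$, where $\Phi$ is the standard normal law. We assume $N_j\ge2$ and place no other restriction on the groups. Limits are taken as $N=\sum_jN_j\to\infty$, with $F$ fixed.

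**Assumption 2.1.** $F$ has mean zero, variance one, finite moments of all orders, and a density that is bounded away from zero on some interval.

The cumulants of $F$ are denoted by $\kappa_k$, so $\kappa_4$ is its excess kurtosis.

Number the subjects $1,\dots,N$ and write (2.1) as $\mathbf Y=\mathbf X\boldsymbol\mu+\mathbf E\Gamma$, where $\mathbf X$ contains the group indicators. Let $V$ be the orthogonal complement of the columns of $\mathbf X$. Its dimension is $\nu=N-J\ge N/2$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\pi_i=\Pi_{ii}$. We also allow known zero means, in which case $V=\mathbb R^N$ and $\nu=N$. For any projection $M$, put
$$
S_k(M)=\sum_{i,j}M_{ij}^k=\Big|\sum_i(M\mathbf e_i)^{\otimes k}\Big|^2 .
$$
Here $\mathbf e_i$ are the coordinate vectors and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. Note that $N/16\le\sum_i\pi_i^4\le S_4(\Pi)\le N$.

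A test is *affine invariant* if it is unchanged by $\mathbf Y\mapsto\mathbf YC+\mathbf XD$ for every invertible $C$ and every $D$. If $p\ge\nu$, almost all data sets lie in one orbit, so invariant tests are trivial. If $d=\nu-p\ge1$, a maximal invariant is the $d$-dimensional subspace
$$
K=\{v\in V:\mathbf Y^\top v=0\}=\{v\in V:\mathbf E^\top v=0\}.
$$
Its law $P_F$ does not depend on $(\boldsymbol\mu,\Gamma)$. Under $H_0$ it is the uniform law $P_0$ on the Grassmannian of $d$-dimensional subspaces of $V$.

A sequence of tests is *consistent* if both error probabilities tend to zero uniformly in $(\boldsymbol\mu,\Gamma)$. Thus consistent invariant tests exist if and only if $d_{TV}(P_F,P_0)\to1$.

## 3 Testing for normality with affine invariant tests

### 3.1 The statistic and its null distribution

Let $M$ be the projection onto $K$, and define
$$
m_i=M_{ii},\qquad w_i=m_i-\frac d\nu\pi_i,\qquad T=\sum_{i=1}^Nw_i^2 .
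$$
If $\hat e_i^\top$ are the rows of the residual matrix $\widehat{\mathbf E}=\Pi\mathbf Y$, then $\pi_i-m_i=\hat e_i^\top(\widehat{\mathbf E}^\top\widehat{\mathbf E})^{-1}\hat e_i$. In a balanced layout, $T$ is therefore an increasing affine function of Mardia's kurtosis.

Under $H_0$, $m_i/\pi_i$ has the Beta$(d/2,(\nu-d)/2)$ law. This gives the exact centering in
$$
T^*=\frac{\nu^2}{d\sqrt{8S_4(\Pi)}}\left\{T-\frac{2d(\nu-d)}{\nu^2(\nu+2)}\sum_i\pi_i^2\right\}.
$$

**Theorem 1.** *Suppose $d\to\infty$ and $d/N\to0$. Then, under $H_0$, $T^*\overset d\to\mathcal N(0,1)$.*

### 3.2 The power of invariant tests

Define
$$
\theta_N=\kappa_4\,\frac{pd}{\nu^2}\sqrt{\frac{S_4(\Pi)}8}. \tag{3.1}
$$

**Theorem 2.** *Suppose Assumption 2.1 holds and $1\le p<\nu$.*

1. *There is a constant $C$, depending only on $F$, such that*
$$d_{TV}(P_F,P_0)\le Cd/\sqrt N .$$
2. *If $d\asymp\sqrt N$ and $\theta_N\to\theta$, then under $H_0$*
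$$\log\frac{dP_F}{dP_0}=\theta T^*-\frac{\theta^2}2+o_p(1).$$
*Consequently $T^*\overset d\to\mathcal N(\theta,1)$ under $F$, and $d_{TV}(P_F,P_0)\to2\Phi(|\theta|/2)-1$.*
3. *If $\kappa_4\ne0$ and $d/\sqrt N\to\infty$, then $d_{TV}(P_F,P_0)\to1$.*

The alternative in part 2 is fixed and may be far from normal, yet only its kurtosis enters the limit. The Neyman–Pearson lemma gives the following consequence.

**Corollary 1.** *In the setting of Theorem 2(2), invariant tests of level $\alpha$ have limiting power at most $\Phi(|\theta|-\Phi^{-1}(1-\alpha))$. The test that rejects for large $T^*$ attains this bound for every $F$ with $\kappa_4>0$. The test that rejects for small $T^*$ attains it for every $F$ with $\kappa_4<0$.*

For example, if all groups have size $k$ and $d\asymp\sqrt N$, then
$$\theta_N=\kappa_4d\sqrt{(1-3/k+3/k^2)/(8\nu)}+o(1).$$
Taking $V=\mathbb R^N$ gives the random matrix statement.

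**Corollary 2.** *Let an $(N-d)\times N$ matrix have i.i.d. entries satisfying Assumption 2.1. The law of its kernel is within $Cd/\sqrt N$ of the uniform law in total variation. If $\kappa_4\neq0$, the distance tends to zero if and only if $d=o(\sqrt N)$. For $d=1$, the unit normal to the rows, given a random sign, is within $C/\sqrt N$ of the uniform law on the sphere.*

## 4 Testing for normality without invariance

For $0<\alpha<1$, define the maximin power
$$
\beta_N(\alpha)=\sup_\psi\ \inf_{\boldsymbol\mu,\Gamma}\ \mathbb E_{F,\boldsymbol\mu,\Gamma}\,\psi .
$$
The supremum is over all tests that have level $\alpha$ under $H_0$ for every $(\boldsymbol\mu,\Gamma)$.

The following test uses an unbiased estimator of kurtosis, in the spirit of Himeno and Yamada (2014), after standardizing on a separate part of the sample.

Let $n_0=\lfloor N/9\rfloor$. Choose $3n_0$ disjoint pairs of subjects, each pair within one group. Take the difference in each pair, divide by $\sqrt2$, and keep only its first $p_0$ coordinates. Call the resulting vectors $z_l,z_l',z_l''$, for $l\le n_0$. Put $\widehat\Sigma=n_0^{-1}\sum_lz''_lz_l''^\top$ and $b(z,z')=z^\top\widehat\Sigma^{-1}z'$, and define
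$$
W=\frac1{p_0\sqrt{n_0}}\sum_{l=1}^{n_0}\Big[\tfrac12\{b(z_l,z_l)-b(z_l',z_l')\}^2-2b(z_l,z_l')^2\Big]. \tag{4.1}
$$
The null law of $W$ is free of $(\boldsymbol\mu,\Gamma)$, so the test that rejects for large $|W|$ can be given exact level $\alpha$.

**Theorem 3.** *Suppose Assumption 2.1 holds.*

1. *If $\kappa_4\ne0$ and $p=o(N^{3/2})$, then $\beta_N(\alpha)\to1$ for every $\alpha$. This is achieved by (4.1) with $p_0=\min\{p,\lceil p^{1/2}N^{1/4}\rceil\}$.*
2. *If $p\ge cN^{3/2}$ for some $c>0$, then $\limsup\beta_N(\alpha)\le C\sqrt\alpha$, where $C$ depends only on $F$ and $c$. Hence no consistent test exists.*
3. *If $p/N^{3/2}\to\infty$, then $\beta_N(\alpha)\to\alpha$.*

**Remark 1.** The Hunt–Stein theorem is known to fail for the general linear group (see Lehmann and Romano, 2022). Theorems 2 and 3 show that it fails here in the strongest way. If $d=o(\sqrt N)$ and $\kappa_4\ne0$, the best invariant power tends to $\alpha$, while the maximin power tends to one. In this range one must discard some measurements, or otherwise break invariance, to have any power.

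## 5 Concluding remarks

With an unrestricted covariance, excess kurtosis is detectable exactly when $p=o(N^{3/2})$. It is detectable by an affine invariant test exactly when $(N-J-p)/\sqrt N\to\infty$. Both statements allow up to $N/2$ groups.

Two questions remain. First, our impossibility results cover $\kappa_4=0$, but we do not determine the thresholds in that case. Second, the proof of Theorem 3 uses badly conditioned covariance matrices, and a bound on the condition number may permit larger $p$. No such issue arises in Theorem 2, since the power of an invariant test does not depend on $\Gamma$.

## Appendix

We write $\|\cdot\|_q$ for the $L^q$ norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Hilbert–Schmidt inner product. Constants $C$ may depend on $F$ and on fixed orders of moments or expansions, but not on $N$, $p$ or the design.

We use two standard results. First, if $x$ has i.i.d. standardized coordinates with all moments finite, then (Whittle, 1960)
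$$
\|x^\top Dx-\operatorname{tr}D\|_q\le C|D|. \tag{A.1}
$$
Second, let $Q\propto e^U\,d\mathrm{vol}$ be a probability measure on a compact connected manifold with $\mathrm{Ric}-\mathrm{Hess}\,U\ge\varrho>0$. For a probability measure $Q'$ with a smooth positive density $f=dQ'/dQ$,
$$
\mathrm{KL}(Q'\|Q)\le\frac1{2\varrho}\mathbb E_{Q'}|\nabla\log f|^2,\qquad d_{TV}(Q',Q)\le\frac C{\sqrt\varrho}\mathbb E_{Q'}|\nabla\log f|. \tag{A.2}
$$
These are the inequality of Bakry and Émery (1985) and the $L^1$ Poincaré inequality implied by Bakry and Ledoux (1996). The first also implies that 1-Lipschitz functions are sub-Gaussian under $Q$ with variance proxy $1/\varrho$.

### A.1 Entries of the random projection

**Lemma 1.** *Let $x_1,x_2,\dots\in\mathbb R^N$ be independent. Suppose each has i.i.d. coordinates, with a law from a fixed finite family satisfying Assumption 2.1. Let $M_n$ be the projection onto $V\cap\{x_1,\dots,x_{\nu-n}\}^\perp$. For every $q\ge2$ and $1\le n\le\nu$,*
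$$
\Big\|(M_n)_{ij}-\frac n\nu\Pi_{ij}\Big\|_q\le\frac{C\sqrt n}N, \tag{A.3}
$$
$$
\|S_3(M_n)\|_q\le C\Big(\frac{n^3}{N^2}+\frac nN\Big),\qquad\|S_4(M_n)\|_q\le C\Big(\frac{n^4}{N^3}+\frac{n^2}{N^2}\Big). \tag{A.4}
$$

*Proof.* We may take $q$ to be an even integer. For $n\ge2$ we have $M_{n-1}=M_n-uu^\top$, where $u=M_nx/|M_nx|$ and $x$ is the next vector. Condition on the past. For $D=M_nDM_n\succeq0$ with $\operatorname{tr}D=1$, we claim that
$$
\mathbb E\,u^\top Du=n^{-1}+O(n^{-2}),\qquad\|u^\top Du\|_q\le C/n. \tag{A.5}
$$
Write $x^\top M_nx=n(1+\delta)$. By (A.1), every $L^q$ norm of $\delta$ is $O(n^{-1/2})$. The event $|\delta|>1/2$ thus has probability $O(n^{-s})$ for every $s$, and always $0\le u^\top Du\le1$. Off this event,
$$u^\top Du=n^{-1}x^\top Dx\,\{1-\delta+O(\delta^2)\}.$$
Finally, $\mathbb E[\delta\,x^\top Dx]=n^{-1}\{2+\kappa_4\sum_iD_{ii}(M_n)_{ii}\}=O(n^{-1})$. This proves (A.5).

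Fix a unit vector $v$ and put $Z_n=(\nu/n)v^\top M_nv$. Applying (A.5) to the projection onto $M_nv$ gives $Z_{n-1}=Z_n(1+\xi_n)$, where $\xi_n$ has conditional mean $O(n^{-2})$ and conditional $L^q$ norm $O(n^{-1})$. Hence $\mathbb EZ_{n-1}^q\le(1+Cn^{-2})\mathbb EZ_n^q$, so $\sup_n\|Z_n\|_q\le C$. The Burkholder and Minkowski inequalities then give
$$\|Z_n-Z_\nu\|_q\le C\Big(\sum_{k>n}k^{-2}\Big)^{1/2}\le Cn^{-1/2}.$$
Polarization proves (A.3), and the bound on $S_4$ follows.

For $S_3$, let $\mathsf T=\sum_i(M_n\mathbf e_i)^{\otimes3}$ and $s_n=|\mathsf T|^2=S_3(M_n)$. Let $a_k$ be the squared norm of the contraction of $\mathsf T$ with $u^{\otimes k}$. Then
$$
s_{n-1}=s_n-3a_1+3a_2-a_3,\qquad0\le s_n-s_{n-1}\le3a_1 .
$$
Conditionally on the past, (A.5) gives $\mathbb Ea_1=s_n\{n^{-1}+O(n^{-2})\}$ and $\mathbb Ea_1^2\le Cs_n^2/n^2$.

The trace of $\mathsf T$ has squared norm at most $t_n=\sum_i(M_n)_{ii}^2$. Apply (A.1) to each slice of $\mathsf T$ when $|\delta|\le1/2$, and use $a_2\le s_n$ otherwise. This gives $\mathbb Ea_2\le C(s_n+t_n)/n^2$. By Taylor's formula,
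$$
\mathbb E[s_{n-1}^q\mid\text{past}]\le s_n^q(1-3q/n+C/n^2)+Cs_n^{q-1}t_n/n^2 .
$$
By (A.3), $\|t_n\|_q\le Cn^2/N$. Hölder's inequality and $(1+t)^{1/q}\le1+t/q$ now yield
$$
\|s_{n-1}\|_q\le(1-3/n+C/n^2)\|s_n\|_q+C/N .
$$
Divide by $(n-1)^3$ and iterate from $s_\nu\le N$. This gives $\|s_n\|_q/n^3\le C\{N^{-2}+(Nn^2)^{-1}\}$. $\square$

### A.2 Approximating one projected column

**Lemma 2.** *For every $\gamma>0$ there is a law $F'$ of the form $u+\sqrt\eta Z$, with $u$ finitely supported, $\eta>0$ and $Z$ an independent standard normal, that has the following properties. Its first four moments are those of $F$. Moreover, if $x\sim F^{\otimes N}$, $x'\sim F'^{\otimes N}$ and $M$ is a projection with $\max_iM_{ii}\le N^{-1/16}$, then $d_{TV}(Mx,Mx')\le CN^{-\gamma}$.*

*Proof.* Fix a large $R$. No nonzero nonnegative polynomial has zero expectation under $F$. Therefore the vector of the first $R$ moments of $F$ lies in the interior of the convex hull of the moment curve. For small $\eta$, so does its formal deconvolution by $\mathcal N(0,\eta)$. This gives an $F'$ matching the first $R$ moments of $F$.

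Both laws dominate $\epsilon g$ for some $\epsilon\in(0,1)$, where $g$ is an affine rescaling of the density proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$. Generate each coordinate from $g$ with probability $\epsilon$, and from the remaining law otherwise. Use the same set $I$ of $g$-coordinates for $x$ and $x'$.

Let $q_i=M\mathbf e_i$ and $\Sigma=\sum_{i\in I}q_iq_i^\top$. The matrix Chernoff bound (Tropp, 2012) gives $\Sigma\succeq(\epsilon/2)M$, except with probability at most $N\exp(-\epsilon N^{1/16}/8)$. Condition on such an $I$.

For measurable $|\varphi|\le1$, define $H(y)=\mathbb E\varphi(y+\sum_{i\in I}q_ix_i)$ on the range of $M$. Shifting $y$ by $v$ is the same as shifting each $x_i$, $i\in I$, by $b_i=q_i^\top\Sigma^{-1}v$. Here $|b|^2\le2|v|^2/\epsilon$. Thus
$$
|\partial_v^kH|\le\Big\|\sum_{|\alpha|=k}\frac{k!}{\alpha!}b^\alpha\prod_{i\in I}\frac{g^{(\alpha_i)}}g(x_i)\Big\|_2\le C|v|^k .
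$$
For the last step, each $g^{(l)}/g$ with $l\ge1$ is centered and square integrable. Multi-indices with different supports therefore give orthogonal terms, and each support is shared by a bounded number of multi-indices.

Now replace the coordinates outside $I$ one at a time. Their laws have $R$ matching moments, so Taylor's formula bounds the total error by $C\sum_i|q_i|^{R+1}\le CN^{1-(R+1)/32}$. Take $R$ large. $\square$

For an integer $R\ge4$, define polynomials on $\mathbb C^N$ by
$$
\mathcal C(z)=\sum_{k=3}^R\frac{\kappa_k}{k!}\sum_{i=1}^Nz_i^k,\qquad\mathcal P=\sum_{l=0}^R\frac{\mathcal C^l}{l!}.
$$
Given a projection $M$, let $y,y'$ be independent $\mathcal N(0,M)$ vectors and put $z=y+\mathrm iy'$. Write $\mathbb E'$ for expectation over $y'$. For antisymmetric $A$, put
$$
\lambda(y)=\mathbb E'\mathcal P(z),\qquad\dot\lambda_A(y)=-\mathbb E'[\nabla\mathcal P(z)^\top Az].
$$
For a homogeneous polynomial $\mathcal Q$ of degree $k$, let $|\mathcal Q|_M$ be the norm of its symmetric coefficient tensor restricted to the range of $M$. This seminorm is submultiplicative. The function $\mathbb E'\mathcal Q(z)$ is the Hermite polynomial with that coefficient tensor. It lies in the $k$th Gaussian chaos, and
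$$
\|\mathbb E'\mathcal Q(z)\|_2^2=k!\,|\mathcal Q|_M^2. \tag{A.6}
$$

**Lemma 3.** *Let $F$ itself have the form $u+\sqrt\eta Z$ of Lemma 2, with density $f$. Let $\rho=-f'/f$ act coordinatewise, and let $x\sim F^{\otimes N}$. For every $\gamma>0$ there is an $R$ such that the following holds. If $S_3(M)+S_4(M)\le N^{-1/4}$, then uniformly over measurable $|g|\le1$ and antisymmetric $|A|\le2$,*
$$
\mathbb Eg(Mx)=\mathbb E[g(y)\lambda(y)]+O(N^{-\gamma}),
$$
$$
\mathbb E[g(Mx)\rho(x)^\top Ax]=\mathbb E[g(y)\dot\lambda_A(y)]+O(N^{-\gamma}).
$$

*Proof.* It suffices to treat smooth $g$ with bounded derivatives. Put $\varphi(x)=g(Mx)$, and let $u$ and $Z$ now denote vectors of independent copies. Gaussian integration by parts gives $\mathbb E\mathcal Q(\nabla)\varphi(Z)=\mathbb E[g(y)\mathbb E'\mathcal Q(z)]$. After shifting and rescaling, (A.6) therefore implies
$$
\sup_v|\mathbb E\,\mathcal Q(\nabla)\varphi(v+sZ)|\le C|\mathcal Q|_M\qquad(s^2\ge\eta). \tag{A.7}
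$$
By hypothesis, $|\sum_iz_i^k|_M^2=S_k(M)\le N^{-1/4}$ for all $k\ge3$. Also $|z_i|_M^2=M_{ii}\le S_4(M)^{1/4}\le N^{-1/16}$.

For the bounded centered variable $u_i$, Taylor's formula gives the cumulant expansion
$$
\mathbb E[u_i\psi(u)]=\sum_{k=2}^R\frac{\kappa_k(u_i)}{(k-1)!}\mathbb E\,\partial_i^{k-1}\psi(u)+O(\sup|\partial_i^R\psi|). \tag{A.8}
$$
Put $x^t=tu+\{1-t^2(1-\eta)\}^{1/2}Z$ and $\mathcal C_t(z)=\mathcal C(tz)$. Differentiate $\mathbb E\varphi(x^t)$, average over $Z$, and apply (A.8). The terms of order two cancel, and (A.7) bounds the remainder:
$$
\frac d{dt}\mathbb E\varphi(x^t)=\mathbb E\,\dot{\mathcal C}_t(\nabla)\varphi(x^t)+O(N^{1-R/32}).
$$
The same holds with $\mathcal Q(\nabla)\varphi$ in place of $\varphi$, the remainder being multiplied by $C|\mathcal Q|_M$. It follows that
$$
\frac d{dt}\mathbb E\Big[\sum_{l=0}^R\frac{(\mathcal C-\mathcal C_t)^l}{l!}(\nabla)\varphi(x^t)\Big]=\mathbb E\Big[\frac{\dot{\mathcal C}_t(\mathcal C-\mathcal C_t)^R}{R!}(\nabla)\varphi(x^t)\Big]+O(N^{1-R/32}).
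$$
By (A.7), the first term on the right is $O(N^{-R/8})$. Integrating over $[0,1]$ proves the first assertion.

For the second, integration by parts and (A.8) give
$$
\mathbb E[\varphi\,\rho(x)^\top Ax]=\sum_{i,j}A_{ij}\mathbb E[x_j\partial_i\varphi]=\mathbb E\,\mathcal Q_A(\nabla)\varphi(x)+O(N^{2-R/32}),
$$
where $\mathcal Q_A(z)=-\nabla\mathcal C(z)^\top Az$. The terms of order two vanish by antisymmetry. The homogeneous parts of $\mathcal Q_A$ have norm at most $CN$. Apply the previous argument to $\mathcal Q_A(\nabla)\varphi$, stopping the sum at $l=R-1$. Since $\mathcal Q_A\sum_{l<R}\mathcal C^l/l!=-\nabla\mathcal P^\top Az$, the assertion follows for large $R$. $\square$

### A.3 Proof of Theorem 1

Let $G$ be an $N\times d$ matrix with independent $\mathcal N(0,\Pi)$ columns and rows $g_i^\top$. Put $S=G^\top G$. Under $H_0$ we may take $M=GS^{-1}G^\top$. Define $\tilde w_i=(|g_i|^2-d\pi_i)/\nu$ and $\widetilde T=\sum_i\tilde w_i^2$.

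Let $D$ and $\widetilde D$ be the diagonal matrices of $w$ and $\tilde w$. The gradient of $T-\widetilde T$ with respect to $G\in V^d$ is four times
$$
(\Pi-M)(D-\widetilde D)GS^{-1}+(\Pi-M)\widetilde DG(S^{-1}-\nu^{-1}I)-\nu^{-1}M\widetilde DG .
$$
The following bounds hold in every fixed $L^q$.

- The standard Wishart bounds are $\|S^{-1}\|_{op}=O(N^{-1})$ and $\|S^{-1}-\nu^{-1}I\|_{op}=O(d^{1/2}N^{-3/2})$.
- We have $|g_i|=O(\sqrt d)$ and $\tilde w_i=O(\sqrt d/N)$.
- Given $M$, $|g_i|^2/m_i$ is $\chi^2_\nu$. Hence $w_i-\tilde w_i=O(dN^{-3/2})$.
- The matrix $G^\top\widetilde DG=\sum_i\tilde w_ig_ig_i^\top$ has mean $2\nu^{-1}\sum_i\pi_i^2I_d$. By the Gaussian Poincaré inequality its total variance is $O(d^3/N)$. Hypercontractivity then gives $|G^\top\widetilde DG|^2=O(d+d^3/N)$.

Since $|M\widetilde DG|^2\le\|S^{-1}\|_{op}|G^\top\widetilde DG|^2$, the Poincaré inequality yields
$$
\operatorname{Var}(T-\widetilde T)\le C(d^3/N^4+d/N^3)=o(d^2/N^3).
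$$

Now let $\zeta_a=(G_{ia}^2-\pi_i)_{i\le N}$. These vectors are i.i.d. and centered. Their covariance $\Omega=(2\Pi_{ij}^2)$ satisfies $\|\Omega\|_{op}\le2$ and $\operatorname{tr}\Omega^2=4S_4(\Pi)$. We have
$$
\nu^2\widetilde T=2\sum_{a<b}\langle\zeta_a,\zeta_b\rangle+\sum_a|\zeta_a|^2 .
$$
The last sum has variance $O(dN)$, again by the Poincaré inequality. The first term is a degenerate $U$-statistic with variance $8d(d-1)S_4(\Pi)$. By Theorem 1 of Hall (1984), it is asymptotically normal provided
$$\operatorname{tr}\Omega^4+d^{-1}\mathbb E\langle\zeta_1,\zeta_2\rangle^4=o\{(\operatorname{tr}\Omega^2)^2\}.$$
This holds because $\operatorname{tr}\Omega^4=O(N)$ and, by hypercontractivity, $\mathbb E\langle\zeta_1,\zeta_2\rangle^4\le C(\operatorname{tr}\Omega^2)^2$. $\square$

### A.4 The gradient of the likelihood ratio

We need a slightly more general model. Let $K$ be the orthogonal complement in $V$ of independent vectors $x_1,\dots,x_{\nu-d}$. The first $p$ have i.i.d. $F$ coordinates, and any others are standard Gaussian. Let $P$ be the law of $K$, and put $\tau=\kappa_4p/8$.

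Let $\delta=N^{-1/4}$. Choose a smooth even $\chi$ with $\chi(t)=t^2$ for $|t|\le\delta$, with $0\le\chi''\le2$, and with $\chi''(t)=0$ for $|t|\ge2\delta$. Put $T_\chi=\sum_i\chi(w_i)$, and let $Q_t$ be the probability measure proportional to $e^{t\tau T_\chi}P_0$.

**Proposition 1.** *Let $L\ge1$, and let $r$ be an integer with $1\le d\le r\le\min(p,L\sqrt N)$. For $N$ large in terms of $F$ and $L$,*
$$
\mathrm{KL}(P_0\|Q_t)=\log\mathbb E_0e^{t\tau(T_\chi-\mathbb E_0T_\chi)}\le Cd^2/N\qquad(|t|\le2), \tag{A.9}
$$
$$
d_{TV}(P,Q_1)\le C\frac{d^{3/2}}{\sqrt{rN}}+C_L\sqrt{\frac rN}. \tag{A.10}
$$
*The constant $C$ does not depend on $L$.*

*Proof.* **Step 1: curvature.** Tangent vectors at $K$ are the matrices $B=MB(\Pi-M)$, with norm $|B|$. In this metric the Grassmannian has Ricci curvature $\nu-2$. The geodesic in direction $B$ is $e^{sA}K$, where $A=B^\top-B$. Along it, $\dot M=B+B^\top$ and $\ddot M=2(B^\top B-BB^\top)$ at $s=0$. Hence
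$$
\nabla_BT=4\langle B,\operatorname{diag}w\rangle,
$$
$$
\mathrm{Hess}\,T_\chi(B,B)=\sum_i\big\{4\chi''(w_i)B_{ii}^2+2\chi'(w_i)(|B\mathbf e_i|^2-|B^\top\mathbf e_i|^2)\big\}.
$$
Here $|\chi'|\le4\delta$ and $B_{ii}^2\le m_i|B\mathbf e_i|^2$. Also $m_i\le3\delta$ whenever $\chi''(w_i)\ne0$. The Hessian is thus at most $C\delta|B|^2$ in absolute value. So (A.2) holds for $Q_t$, $|t|\le2$, with $\varrho=\nu/2$.

By Lemma 1, $\mathbb E_0|\nabla T_\chi|^2\le16\,\mathbb E_0\sum_im_iw_i^2\le Cd^2/N^2$. The first inequality in (A.2) now gives (A.9).

**Step 2: the score.** Replace the $F$-columns one at a time by $F'$-columns from Lemma 2, with $\gamma=3$. Given the other columns, $K$ depends on the replaced column only through a projection of rank $d+1$. By Lemma 1, this projection satisfies the hypothesis of Lemma 2 except with probability $C_LN^{-3}$. The total cost is $C_LN^{-2}$. We may therefore assume that $F$ is as in Lemma 3.

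The density $\mathcal L=dP/dP_0$ is then smooth and positive. Indeed, it is proportional to the integral over $(V\cap K^\perp)^{\nu-d}$ of $|\det|^d$ times the joint density of the $\Pi x_a$, which is a finite Gaussian mixture.

Rotating all columns by $e^{sA}$, with $A=\Pi A\Pi$ antisymmetric, changes $\mathcal L(K)$ to $\mathcal L(e^{-sA}K)$. The score of this rotation for an $F$-column is $\rho(x_a)^\top Ax_a$. For a Gaussian column it is zero. Therefore
$$
-\nabla_B\log\mathcal L(K)=\sum_{a=1}^p\mathbb E[\rho(x_a)^\top Ax_a\mid K],\qquad A=B^\top-B .
$$
Fix a measurable tangent field $B=B(K)$ with $|B|\le1$. The first $p$ columns are exchangeable given $K$, so
$$
-\frac1p\mathbb E\nabla_B\log\mathcal L=\frac1r\sum_{a=1}^r\mathbb E[\rho(x_a)^\top A(K)x_a]=:\mathcal J. \tag{A.11}
$$

**Step 3: conditioning on the other columns.** Let $K'$ be the orthogonal complement in $V$ of all columns except the first $r$. Its dimension is $n=d+r\le2r$. Write $M'$ for its projection, $m_i'=M'_{ii}$ and $w_i'=m_i'-n\pi_i/\nu$. Given $K'$, the subspace $K$ is a function of $M'x_1,\dots,M'x_r$.

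Let $\epsilon$ be the smallest number for which
$$
S_3(M')\le\epsilon,\qquad S_4(M')\le\epsilon^2,\qquad\sum_im_i'^2\le n\epsilon,\qquad\sum_im_i'^3\le n\epsilon^2 .
$$
Since $n\le2L\sqrt N$, Lemma 1 gives $\|\epsilon\|_q\le C_Lr/N$ for every $q$. The event $\epsilon>N^{-2/5}$ thus has probability at most $C_LN^{-20}$. The integrand in (A.11) has $L^2$ norm $O(N)$, and $|w_i|,|w_i'|\le1$. So this event is negligible in the expectations below, and we fix a $K'$ with $\epsilon\le N^{-2/5}$.

Let $\mathbb E_G$ denote expectation when the $M'x_a$, $a\le r$, are replaced by independent $y_a\sim\mathcal N(0,M')$. Take $\lambda$ and $\dot\lambda$ from Lemma 3, applied to $M'$ with $\gamma=10$. Expand $A(K)$ in the fewer than $N^2$ elementary antisymmetric matrices, and replace the $r$ factors of each product measure one at a time. We have $\|\lambda\|_1\le1+CN^{-10}$ and $\|\dot\lambda_A\|_1\le CN$. The conditional version of $\mathcal J$ is therefore
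$$
\frac1r\sum_{a=1}^r\mathbb E_G\Big[\dot\lambda_{A(K)}(y_a)\prod_{b\ne a}\lambda(y_b)\Big]+O(N^{-5}).
$$

We now use that $y_a\perp K$. For $y=y_a$ we have $y^\top B=0$, and also $M'B=B$. Integration by parts in $y'$ gives $\mathbb E'[z^\top B\nabla\mathcal P(z)]=-\langle B,\mathbb E'\nabla^2\mathcal P(z)\rangle$. Thus
$$
\dot\lambda_{A(K)}(y_a)=\langle B,\mathsf G(y_a)\rangle,\qquad\mathsf G(y)=M'\,\mathbb E'[\nabla\mathcal P(z)z^\top+\nabla^2\mathcal P(z)].
$$
Changing the sign of any $y_a$ leaves $K$ unchanged. We may therefore replace $\mathsf G$ and $\lambda$ by their even parts $\mathsf G^+$ and $\lambda^+$. It remains to evaluate
$$
\mathbb E_G\Big\langle B(K),\ \frac1r\sum_{a=1}^r\mathsf G^+(y_a)\prod_{b\ne a}\lambda^+(y_b)\Big\rangle. \tag{A.12}
$$

**Step 4: Gaussian estimates.** A nonconstant term of $\mathcal P$ is a multiple of a product of power sums $\sum_iz_i^k$ with $k\ge3$. Restricted to $K'$, the tensor of one power sum has squared norm $S_k(M')\le\epsilon^{\min(k-2,2)}$. If one index is left unrestricted, the squared norm is $\sum_i(m_i')^{k-1}\le n\epsilon^{\min(k-2,2)}$.

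In $M'\nabla^2\mathcal P$, exactly one index is unrestricted. In $M'\nabla\mathcal P\,z^\top$, none is, and the factor $z^\top$ multiplies the squared norm by at most $Cn$. A product of even degree contains either a factor with $k\ge4$ or two factors with $k=3$. Hence (A.6) gives
$$
\|\lambda^+-1\|_2\le C\epsilon,\qquad\|\mathsf G^+\|_2\le C\sqrt n\,\epsilon. \tag{A.13}
$$
Both functions are centered, because $\mathcal P(0)=1$ and $\mathcal P$ has no quadratic part.

First we remove the product in (A.12). Expand it in the functions $\lambda^+(y_b)-1$. Terms involving different sets of the $y$'s are orthogonal. Since $r\epsilon^2\to0$,
$$
\Big\|\frac1r\sum_a\mathsf G^+(y_a)\Big\{\prod_{b\ne a}\lambda^+(y_b)-1\Big\}\Big\|_2^2\le\frac{Cn\epsilon^2}{r^2}\sum_{s\ge2}\binom rs s^2(C\epsilon^2)^{s-1}\le Cn\epsilon^4 .
$$
So (A.12) equals $\mathbb E_G\langle B,\mathsf G^+(y_1)\rangle+O(\sqrt n\,\epsilon^2)$.

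Next we remove the higher chaoses. The subspace $K$ and the joint law of the $y_a$ are unchanged when the $y_a$ are mixed by an orthogonal $r\times r$ matrix. For a function $H$ in the $k$th chaos, $H(y_1)$ therefore has the same conditional mean given $K$ as $\mathbb E_\omega H(\sum_a\omega_ay_a)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^r$. If $\omega'$ is an independent copy and $k\ge4$ is even, it follows that
$$
\|\mathbb E_G[H(y_1)\mid K]\|_2^2\le\mathbb E\langle\omega,\omega'\rangle^k\,\|H\|_2^2\le3r^{-2}\|H\|_2^2 .
$$
The components of $\mathsf G^+$ of order at least four thus contribute $O(\sqrt n\,\epsilon/r)$.

The only remaining component comes from the Hessian of $\frac{\kappa_4}{24}\sum_iz_i^4$. It equals $\frac{\kappa_4}2M'\operatorname{diag}(y_i^2-m_i')$. The norm $|y_1|$ is independent of $K$, so rotation invariance gives $\mathbb E_G[y_1y_1^\top\mid K]=\frac nr(M'-M)$. Moreover,
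$$
\frac nr(m_i'-m_i)-m_i'=-w_i+\frac dr(w_i'-w_i).
$$
We conclude that (A.12) equals
$$
\frac{\kappa_4}2\,\mathbb E_G\Big\langle B,\operatorname{diag}\Big\{-w+\frac dr(w'-w)\Big\}\Big\rangle+O\Big(\sqrt n\,\epsilon^2+\frac{\sqrt n\,\epsilon}r\Big). \tag{A.14}
$$

**Step 5: conclusion.** Average over $K'$. The remainder in (A.14) has mean at most $C_L\sqrt r/N$. Lemma 1 also applies when the first $r$ columns are Gaussian, and gives
$$
\mathbb E\,\mathbb E_G|M\operatorname{diag}w|^2\le\frac{Cd^2}{N^2},\qquad\mathbb E\,\mathbb E_G|M\operatorname{diag}(w'-w)|^2\le\frac{Cdr}{N^2}.
$$
Since $B=MB$, the term containing $w'-w$ contributes at most $Cd^{3/2}/(N\sqrt r)$.

In the term containing $-w$, we return from $\mathbb E_G$ to the true law. By Lemma 3 and sign invariance, this amounts to inserting $\prod_a\lambda^+(y_a)$, up to an error $O(N^{-5})$. By (A.13), this product is within $C\sqrt r\,\epsilon$ of one in $L^2$. The cost is at most $C_L\sqrt r\,(r/N)(d/N)\le C_L\sqrt r/N$. Therefore
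$$
\Big|\mathcal J+\frac{\kappa_4}8\mathbb E\nabla_BT\Big|\le\frac{Cd^{3/2}}{N\sqrt r}+\frac{C_L\sqrt r}N .
$$
By Lemma 1, $\max_i|w_i|<\delta$ except with probability $C_LN^{-20}$. So $T$ may be replaced by $T_\chi$. Multiply by $p\le N$, use (A.11), and take the supremum over $B$:
$$
\mathbb E|\nabla\log\mathcal L-\tau\nabla T_\chi|\le Cd^{3/2}/\sqrt r+C_L\sqrt r .
$$
The second inequality in (A.2), with $Q=Q_1$, proves (A.10). $\square$

### A.5 Proof of Theorem 2

*Part 1.* We may assume that $d\le\sqrt N$ and that $N$ is large. Take $L=1$ and $r=d$ in (A.10). Then bound $d_{TV}(Q_1,P_0)$ by (A.9) and Pinsker's inequality.

*Part 2.* Take $r=\lfloor L\sqrt N\rfloor$ in (A.10). Letting $N\to\infty$ and then $L\to\infty$ shows that $d_{TV}(P_F,Q_1)\to0$.

By Lemma 1, $\tau(T_\chi-\mathbb E_0T_\chi)=\theta_NT^*+o_p(1)$ under $H_0$. By (A.9) with $t=2$, the exponentials of these variables are uniformly integrable. Theorem 1 shows that their means tend to $e^{\theta^2/2}$. Hence $\log(dQ_1/dP_0)=\theta T^*-\theta^2/2+o_p(1)$, and the same holds for $P_F$. The other assertions follow from Le Cam's first and third lemmas.

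This argument also applies to the model of Section A.4 whenever $p\asymp N$, with $\theta_N$ still given by (3.1).

*Part 3.* By passing to subsequences, we may assume $p/N\to c\ge0$.

If $c=0$, use (4.1) with $p_0=p$. This statistic is affine invariant, and Section A.6 shows that it gives a consistent test.

If $c>0$, fix $L$ and choose a uniformly random subspace of $K$ of dimension $\lfloor L\sqrt N\rfloor$. This is the same as adding independent Gaussian columns, and it cannot increase total variation distance. Part 2 applies to the new subspace, with $\liminf|\theta_N|\ge c'L$ for some $c'>0$ independent of $L$. Thus $\liminf d_{TV}(P_F,P_0)\ge2\Phi(c'L/2)-1$. Let $L\to\infty$. $\square$

### A.6 Proof of Theorem 3

*Part 1.* We prove consistency whenever $p_0=o(N)$ and $\sqrt N\,p_0/p\to\infty$. This covers the stated choice of $p_0$ and the choice used in Section A.5.

Let the columns of $\Theta$ be an orthonormal basis for the span of the first $p_0$ columns of $\Gamma$. Then $b(z,z')=\tilde e^\top D\tilde e'$, where $D=\Theta\widehat\Sigma_0^{-1}\Theta^\top$. Here $\tilde e$ and $\tilde e'$ have i.i.d. standardized coordinates with fourth cumulant $\kappa_4/2$. The matrix $\widehat\Sigma_0$ is the second moment matrix of $n_0$ independent copies of $\Theta^\top\tilde e$.

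These copies are isotropic, and their one-dimensional marginals have uniformly bounded fourth moments. For such vectors, Oliveira (2016) shows that
$$\lambda_{\min}(\widehat\Sigma_0)\ge1-C\sqrt{(p_0+t)/n_0}$$
with probability at least $1-2e^{-t}$. Also $\operatorname{tr}\widehat\Sigma_0\le2p_0$ with probability tending to one, by (A.1). Hence, with probability tending to one uniformly in $\Gamma$,
$$
|D|^2\le4p_0,\qquad\operatorname{tr}D\ge p_0/2,\qquad\sum_aD_{aa}^2\ge p_0^2/(4p).
$$
Given $D$, the summands in (4.1) are i.i.d. Their mean is
$$\operatorname{Var}(\tilde e^\top D\tilde e)-2|D|^2=\frac{\kappa_4}2\sum_aD_{aa}^2,$$
and by (A.1) their variance is at most $C|D|^4$. So $W=O_p(1)$ under $H_0$. Under $F$, $|W|\ge|\kappa_4|\sqrt{n_0}\,p_0/(8p)-O_p(1)$, uniformly in $\Gamma$. This proves consistency.

*Parts 2 and 3.* Take $\boldsymbol\mu=0$. Let $n$ be the largest even integer not exceeding $p/N$. Then $N/n^2$ is bounded in part 2 and tends to zero in part 3.

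Let $\Theta$ be a $p\times N$ matrix whose columns have disjoint supports of size $n$. In each column, half the nonzero entries equal $n^{-1/2}$ and half equal $-n^{-1/2}$. Complete $\Theta$ to an orthogonal matrix $[\Theta,\Theta_\perp]$. Under both hypotheses use the prior
$$
\Gamma=[\,\Theta O,\ \Theta O\mathbf Z+s\Theta_\perp\,].
$$
Here $O$ is Haar distributed on $SO(N)$, $\mathbf Z$ is an independent $N\times(p-N)$ standard Gaussian matrix, and $s>0$. The matrix $\Gamma$ is invertible. With $\mathbf G=\mathbf E\Theta O$, which is almost surely invertible, the data are
$$[\mathbf G,\ \mathbf G(\mathbf Z+s\mathbf G^{-1}\mathbf E\Theta_\perp)].$$
For fixed $N$, their law converges in total variation to that of $[\mathbf G,\mathbf G\mathbf Z]$ as $s\to0$. So $\beta_N(\alpha)$ is at most the best level-$\alpha$ power based on $\mathbf G$. Under $H_0$, $\mathbf G$ is standard Gaussian.

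Under $F$, the entries of $\mathbf E\Theta$ are i.i.d. Apply Lemmas 2 and 3 in dimension $n$ to the projection onto one signed block, which has $S_3=0$ and $S_4=n^{-2}$. The law of an entry is within $Cn^{-8}$ in total variation of the signed measure $(1+h)\,d\Phi$. The odd power sums vanish on this line. Thus $h$ is a combination of boundedly many Hermite polynomials of even order at least four, with coefficients $O(1/n)$.

Replace the law of all $N^2$ entries by this signed measure, at a total cost $o(1)$. Let $\widetilde{\mathcal L}$ be the resulting density of $\mathbf G$ relative to the Gaussian law. For $z\in\mathbb R^N$ put $\Lambda(z)=\prod_i\{1+h(z_i)\}$. With $Z\sim\mathcal N(0,I_N)$,
$$
\mathbb E_0\widetilde{\mathcal L}=1,\qquad\mathbb E_0\widetilde{\mathcal L}^2=\mathbb E_O\Psi(O)^N,\qquad\Psi(O)=\mathbb E[\Lambda(Z)\Lambda(OZ)]. \tag{A.15}
$$

We first bound the mean of $\Psi$. It equals $1+\|\mathcal R(\Lambda-1)\|_2^2$, where $\mathcal R$ is the projection onto radial functions. In the chaos of order $2l$, the radial functions are spanned by the Hermite polynomial with leading term $|z|^{2l}$. Its squared norm is $4^ll!\,(N/2)_l$, where $(\cdot)_l$ is the rising factorial. Its conditional mean given $k$ coordinates is the corresponding polynomial in dimension $k$. On functions of $k$ coordinates in that chaos, $\mathcal R$ therefore has squared norm $(k/2)_l/(N/2)_l$.

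A product of $k$ factors $h(z_i)$ in distinct variables has components only with $l\ge2k$. For such $l$ the ratio is at most $(5k/N)^{2k}$. Hence
$$
\|\mathcal R(\Lambda-1)\|_2\le\sum_{k=1}^N\binom Nk\Big(\frac{5k}N\Big)^k\|h\|_2^k\le\sum_{k\ge1}(5e\|h\|_2)^k\le\frac Cn ,
$$
so $0\le\mathbb E\Psi-1\le C/n^2$.

We next bound the fluctuations of $\Psi$. For antisymmetric $A$, Gaussian integration by parts gives
$$
\frac d{dt}\Psi(Oe^{tA})\Big|_{t=0}=\mathbb E[\nabla\Lambda(OZ)^\top OA\,\nabla\Lambda(Z)].
$$
Since $h$ is even,
$$\mathbb E[\nabla\Lambda\nabla\Lambda^\top]=\|h'\|_2^2(1+\|h\|_2^2)^{N-1}I\preceq Cn^{-2}I.$$
By Cauchy–Schwarz, the matrix $\mathbb E[\nabla\Lambda(OZ)\nabla\Lambda(Z)^\top]$ has operator norm at most $Cn^{-2}$. So $\Psi$ is $C\sqrt N\,n^{-2}$-Lipschitz. The Ricci curvature of $SO(N)$ in the Hilbert–Schmidt metric is $(N-2)/4$. Therefore $N(\Psi-\mathbb E\Psi)$ is sub-Gaussian with variance proxy $CN^2/n^4$.

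By (A.15) and $|\Psi|\le e^{|\Psi-1|}$,
$$
\mathbb E_0\widetilde{\mathcal L}^2\le e^{CN/n^2}\,\mathbb E\,e^{N|\Psi-\mathbb E\Psi|}.
$$
This is bounded in part 2 and tends to one in part 3. For any test $\psi$ based on $\mathbf G$ with $\mathbb E_0\psi\le\alpha$, Cauchy–Schwarz gives
$$
\mathbb E_0[\psi\widetilde{\mathcal L}]\le\min\Big\{(\alpha\,\mathbb E_0\widetilde{\mathcal L}^2)^{1/2},\ \alpha+(\mathbb E_0\widetilde{\mathcal L}^2-1)^{1/2}\Big\}.
$$
Since the constant test gives $\beta_N(\alpha)\ge\alpha$, both parts follow. $\square$
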